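\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\Erw{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\eps{\varepsilon}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\gs{\gamma_*}
\newcommand\PHI{\boldsymbol\Phi}

\begin{document}

\title{The replica symmetric formula for regular $k$-SAT in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bapst and Coja-Oghlan proved that for large $k$ and degrees up to the satisfiability threshold, the free energy of a random regular $k$-SAT formula is given by the replica symmetric formula up to the condensation point. We determine, asymptotically for large $k$, how far this formula extends to \emph{all} regular formulas of large girth. For a degree $d\le k2^k$ and an inverse temperature $\beta\in(0,\infty]$ let $\gamma=d2^{-k}(1-e^{-\beta})$ and $\gs=\sqrt{8\ln 2/k}$. If $\gamma\le\gs$, then every linear regular formula satisfies $\ln2-n^{-1}\ln Z=(1+o_k(1))\gamma/k$, which is the replica symmetric value to first order. If $\gamma>\gs$, then the infimum of this quantity over linear regular formulas of any prescribed minimum girth is $(1+o_k(1))\gs(1+\ln(\gamma/\gs))/k$. For degrees near the satisfiability threshold we obtain formulas of diverging girth with a phase transition at $\beta=\Theta(k^{-3/2})$, whereas the random formula has none before $\beta\sim k\ln2$. We also show that the complexity of estimating $\ln2-n^{-1}\ln Z$ to first order changes at $\gs$.
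\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
The cavity method predicts the free energy of a sparse constraint satisfaction problem from a calculation on a tree. The calculation only sees the local structure of the instance. Proofs of such predictions, on the other hand, usually rely heavily on the instance being random. It is natural to ask in what range of parameters the randomness is needed.

Regular $k$-SAT is a good place to ask, because its local structure is not random at all. A $k$-CNF $\Phi$ with $n$ variables and $m=dn/k$ clauses is \emph{regular} if each of its $2n$ literals occurs exactly $d/2$ times. Its \emph{girth} is the girth of the variable/clause incidence graph. We call $\Phi$ \emph{linear} if the girth is at least six, that is, if no clause repeats a variable and no two clauses share two variables. Up to renaming literals, all regular formulas of large girth look locally like one and the same tree, and so does the random regular formula around almost every variable.

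Let $E_\Phi(\sigma)$ count the clauses that the assignment $\sigma$ violates. The partition function and the \emph{deficit} of $\Phi$ are
$$Z_\Phi(\beta)=\sum_{\sigma\in\{\pm1\}^n}\exp(-\beta E_\Phi(\sigma)),\qquad \Delta_\Phi(\beta)=n\ln2-\ln Z_\Phi(\beta).$$
We allow $\beta=\infty$, in which case $Z_\Phi$ is the number of satisfying assignments. Put $c=1-e^{-\beta}$ and let $\theta\in(0,1)$ solve $\theta=c\,((1+\theta)/2)^k$. In terms of $\theta$ the replica symmetric prediction for $n^{-1}\ln Z_\Phi(\beta)$ reads
\begin{equation}\label{eqF}
\cF(k,d,\beta)=\ln2+\frac dk\ln(1-\theta)-\frac d2\ln(1-\theta^2).
\end{equation}
Bapst and Coja-Oghlan \cite[Theorem 1.1, Corollary 1.4]{BC} analysed the random regular formula for large $k$ and for $d$ up to the satisfiability threshold $d_{k\text{-SAT}}\sim k2^k\ln2$. They proved that its free energy equals \eqref{eqF} below a condensation threshold $\beta_{\rm cond}\ge k\ln2-10\ln k$, and that $\beta_{\rm cond}$, if finite, is the first phase transition.

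Here we replace the random formula by an arbitrary regular formula of large girth. The relevant parameter is
$$\gamma=cd2^{-k}.$$
Since $\theta=(1+O(k2^{-k}))c2^{-k}$, the prediction \eqref{eqF} amounts to a deficit per variable of
\begin{equation}\label{eqFapprox}
\ln2-\cF(k,d,\beta)=(1+O(k2^{-k}))\,\gamma/k.
\end{equation}
For the random formula this is correct up to $\gamma\sim k\ln2$. For arbitrary linear formulas the Lov\'asz Local Lemma and Suen's inequality yield $\Delta_\Phi\sim\gamma n/k$ when $\gamma=o(1/k)$. We show that the worst-case threshold lies at neither of these scales.

\subsection{Results}
Define
$$\gs=\sqrt{\frac{8\ln2}{k}},\qquad \eps_k=k^{-1/20},\qquad
G(\gamma)=\begin{cases}\gamma&\text{if }\gamma\le\gs,\\ \gs\bigl(1+\ln(\gamma/\gs)\bigr)&\text{if }\gamma>\gs.\end{cases}$$

\begin{theorem}\label{ThmMain}
There is $k_0$ such that the following holds for all $k\ge k_0$, all even $d\le k2^k$ and all $\beta\in(0,\infty]$.
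\begin{enumerate}
\item[(i)] Every linear regular formula satisfies $\Delta_\Phi(\beta)\ge(1-\eps_k)G(\gamma)n/k$.
\item[(ii)] If $\gamma\le k^{-1/3}$, then every linear regular formula satisfies $\Delta_\Phi(\beta)\le(1+\eps_k)\gamma n/k$.
\item[(iii)] For every $g$ there are arbitrarily large regular formulas of girth at least $g$ with $\Delta_\Phi(\beta)\le(1+\eps_k)G(\gamma)n/k$.
\end{enumerate}
\end{theorem}

Thus, up to $\gs$ the replica symmetric formula gives the deficit of every linear regular formula to first order. At any fixed multiple of $\gs$ greater than one it is off by a constant factor for some formulas, and no girth assumption repairs this. The theorem also determines the worst case in the entire range of degrees considered in \cite{BC}. For instance, at $d\sim d_{k\text{-SAT}}$ the largest possible number of solutions of a regular formula of large girth is
$$2^n\exp\Bigl(-(1+o_k(1))\sqrt{18\ln2}\;k^{-3/2}(\ln k)\,n\Bigr).$$

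Theorem~\ref{ThmMain} carries a relative error $\eps_k$. Below the threshold we can remove it for a large family of structured random formulas. Give each variable $v$ the clones $(v,1),\ldots,(v,d)$, of which the first $d/2$ are positive and the others negative, and give each clause $k$ slots. A \emph{block ensemble} consists of
\begin{itemize}
\item a partition of the variables into \emph{blocks} of even size,
\item a partition of the clones into \emph{classes} such that $(v,i)$ and $(w,i)$ lie in the same class whenever $v,w$ lie in the same block, and
\item an assignment of the slots to the classes under which each class gets as many slots as it has clones.
\end{itemize}
A random formula $\PHI$ is obtained by matching clones to slots uniformly and independently within each class. One block and one class give the model of \cite{BC}. Random lifts of even order of an arbitrary regular formula are another example.

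\begin{theorem}\label{ThmBlock}
Fix $k\ge k_0$, an even $d\le k2^k$ and $\beta<\infty$. If $\gamma\le(1-\eps_k)\gs$, then $n^{-1}\ln Z_{\PHI}(\beta)\to\cF(k,d,\beta)$ in probability for every sequence of block ensembles with $o(n/\ln n)$ blocks. If $\gamma\ge(1+\eps_k)\gs$, then there is a sequence of ensembles with three blocks for which $n^{-1}\ln Z_{\PHI}(\beta)\ge\cF(k,d,\beta)+\Omega(1)$ w.h.p.
\end{theorem}

Consequently, the first phase transition is not determined by the local structure.

\begin{corollary}\label{CorPT}
Let $k\ge k_0$ and let $d$ be even with $(1+\eps_k)\gs2^k<d\le k2^k$. Let $\beta_1<\beta_2$ be the values of $\beta$ at which $\gamma=(1-\eps_k)\gs$ and $\gamma=(1+\eps_k)\gs$. There is a sequence of regular formulas with girth tending to infinity whose free energy $\lim n^{-1}\ln Z(\beta)$ exists for all $\beta\in(0,\infty)$, equals $\cF(k,d,\beta)$ on $(0,\beta_1]$, and fails to be analytic at some point of $[\beta_1,\beta_2]$.
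\end{corollary}

For $d\sim d_{k\text{-SAT}}$ both $\beta_1$ and $\beta_2$ are asymptotic to $\sqrt{8/\ln2}\,k^{-3/2}$.

Finally, $\gs$ has a computational meaning. For $\gamma\le\gs$ the number $\gamma n/k$ approximates the deficit of every linear regular formula within a factor $1+O(\eps_k)$. Just above $\gs$ this accuracy is out of reach.

\begin{theorem}\label{ThmHard}
For every $\eps\in(0,1/2)$ there are $\delta>0$ and $k_1$ with the following property. Fix $k\ge k_1$, an even $d\le k2^k$ and $\beta\in(0,\infty]$ such that $(1+\eps)\gs\le\gamma\le\gs/\eps$, and fix $g$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial time algorithm approximates $\Delta_\Phi(\beta)$ within a factor $1+\delta$ on all regular formulas of girth at least $g$.
\end{theorem}

We do not know whether the exact limit in Theorem~\ref{ThmBlock} holds for every deterministic sequence of diverging girth. For such sequences we only prove the first order statement of Theorem~\ref{ThmMain}.

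\subsection{Outline and related work}
The main step is Theorem~\ref{ThmMain}(i). Linearised about its symmetric fixed point, Belief Propagation amplifies a worst-case perturbation by $(d-1)(k-1)\theta$, which is of order $\sqrt k$ at $\gs$. Hence we cannot argue by contraction, and there is no random formula to average over. Instead we reveal a sample from the Gibbs measure one variable at a time and reweight each clause by the conditional probabilities of its revealed literals. Whatever the Gibbs measure is, these weights are martingales, and linearity makes them orthogonal. In effect, the reweighted formula stays almost regular throughout the process. Section~\ref{SecOutline} describes the extremal formulas and reduces the theorems to statements that are proved in Sections \ref{SecReveal}--\ref{SecMoments}.

Random regular $k$-SAT was studied via the second moment method in \cite{Rathi,CW}, and its condensation threshold was located in \cite{BC}. He, Li and Yang \cite{HLY} recently located the condensation threshold of uniformly random $k$-SAT for large $k$. These results concern random formulas. For general locally tree-like graphs, Dembo, Montanari and Sun \cite{DMS} derive the Bethe prediction from uniqueness conditions. That two locally tree-like sequences can have different positive entropies was shown by Airey, Bowen and Lynch \cite{ABL} for hypergraph $2$-colouring close to the colourability threshold. Our examples appear at a density that is smaller than the satisfiability threshold by a factor of order $k^{3/2}$, and we show that this density is optimal to first order.

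Theorem~\ref{ThmMain} can also be read as an estimate of the probability that none of many rare events occurs. For monotone events, Kozma and Samotij \cite{KS} establish the naive mean-field approximation under a degree condition, and Jenssen, Perkins, Potukuchi and Simkin \cite{JPPS1,JPPS2} obtain Bethe formulas for tree-like hypergraphs in a critical regime. Our events are not monotone, and the cancellation between the two signs of a variable is essential. On the computational side, Qiu and Wang \cite{QW} proved that approximately counting independent sets in linear hypergraphs is hard for degrees above $5\cdot2^{k-1}$. Theorem~\ref{ThmHard} concerns non-monotone formulas of degree as low as $O(2^k/\sqrt k)$ and a coarse notion of approximation.

Several ingredients are borrowed. Bounding a count by revealing a random solution step by step is the entropy method, as in Radhakrishnan \cite{Rad}. Setting most variables first and finishing with the Local Lemma goes back to Beck \cite{Beck}, and Kozik and Shabanov \cite{KoSh} used a sparse random set of adjustable vertices to colour linear hypergraphs. The clause weights in Section~\ref{SecMoments} are a positive temperature version of those of Achlioptas and Peres \cite{AP}. The first moment of a block ensemble is computed in the spirit of Vontobel's formula for lifts \cite{Von}.

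\subsection{Notation and preliminaries}
Throughout, $k\ge k_0$ is large and $d\le k2^k$ is even. In estimates that hold for all $n$, the constants in $O(\cdot)$ are absolute. In statements about $n\to\infty$, all other parameters are fixed. We set $\ell=k^{1/16}$.

The value $\sigma_v=1$ means `true'. If $v$ occurs in the clause $a$, let $J_{av}=1$ if the occurrence is negative and $J_{av}=-1$ otherwise. Thus the literal is false iff $J_{av}\sigma_v=1$. For $u\in[-1,1]$ let
$$I(u)=\tfrac12(1+u)\ln(1+u)+\tfrac12(1-u)\ln(1-u).$$
Then $u^2/2\le I(u)\le u^2/2+u^4$, and $I(u)\ge\ln2-O(k^{-1}\ln k)$ for $|u|\ge1-1/k$.

We need Janson's version of Suen's inequality \cite[Theorem 2]{Jan}. Suppose that the events $A_i$ are determined by independent random variables, and write $i\sim j$ if $i\ne j$ and $A_i,A_j$ share a variable. Then
\begin{equation}\label{eqSuen}
\pr\Bigl[\bigcap_i\bar A_i\Bigr]\le\exp\Bigl(-\sum_i\pr[A_i]+e^{2\zeta}\sum_{\{i,j\}:\,i\sim j}\pr[A_i\cap A_j]\Bigr),\qquad\zeta=\max_i\sum_{j\sim i}\pr[A_j].
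\end{equation}

\begin{lemma}\label{LemSuen}
Consider a linear CNF whose clauses $a$ have lengths $k_a\ge0$, and let $0\le z_a\le c2^{-k_a}$. For a uniformly random assignment,
$$-\ln\Erw\prod_a\bigl(1-c\mathbf 1\{a\text{ is violated}\}\bigr)\ge\sum_az_a-9\Sigma,\qquad\text{where }\Sigma=\sum_v\sum_{a\ni v}\ \sum_{a'\ni v,\,a'\ne a}z_az_{a'}.$$
\end{lemma}
\begin{proof}
Let $A_a$ be the event that $a$ is violated and that an independent coin with success probability $2^{k_a}z_a\le c$ succeeds. The expectation is at most $\pr[\bigcap\bar A_a]$. Discard all $a$ with $\sum_{a'\sim a}z_{a'}>1$. Their probabilities add up to at most $\Sigma$. By linearity $\pr[A_a\cap A_{a'}]\le2z_az_{a'}$. Hence \eqref{eqSuen}, applied to the remaining events, gives the bound $\sum_a z_a-(1+e^2)\Sigma$.
\end{proof}

\begin{lemma}\label{LemLLL}
Consider finitely many events $A$, each determined by $s(A)\ge1$ out of a family of independent random variables. Let $0<\xi\le1/2$ and $x_A=\pr[A]e^{2\xi s(A)}$. Suppose that for each variable the $x_A$ of the events involving it sum to at most $\xi$. Then the event $\cG$ that no $A$ occurs satisfies $\pr[\cG]\ge\exp(-(1+\xi)\sum_Ax_A)$. Moreover, $\Erw[X\mid\cG]\le e^{2\xi s}\Erw[X]$ for every $X\ge0$ that depends on $s$ variables.
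\end{lemma}
\begin{proof}
The product of $1-x_A$ over the events that involve one of $s$ given variables is at least $(1-\xi)^s\ge e^{-2\xi s}$. So the asymmetric Local Lemma \cite{EL,HSS} applies and yields $\pr[\cG]\ge\prod_A(1-x_A)\ge\exp(-(1+\xi)\sum_A x_A)$. By \cite[Theorem 2.1]{HSS}, conditioning on $\cG$ raises the probability of an event by at most the factor $\prod(1-x_A)^{-1}$, taken over the $A$ that share a variable with it.
\end{proof}

\section{Outline}\label{SecOutline}

\subsection{Hiding the negative occurrences}\label{SecDesign}
We begin with an informal explanation of the constant $\gs$. Biasing a variable towards `true' is normally useless, because its negative occurrences cancel the benefit of its positive ones. But suppose that we fix one `guard' variable to true, at an entropy cost of $\ln2$. This satisfies $d/2$ clauses, which have room for all the negative occurrences of about $k$ further variables, the `levers'. Giving a lever the mean $b$ now costs entropy $b^2/2$ and gains $\gamma b/2$. The net gain is largest at $b=\gamma/2$, where it equals $\gamma^2/8$. So the arrangement pays off iff $k\gamma^2/8>\ln2$, that is, iff $\gamma>\gs$.

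The following proposition, proved in Section~\ref{SecLLL}, makes calculations of this kind rigorous.

\begin{proposition}\label{PropTilt}
Let $\Phi$ be a linear regular formula. Consider the product measure on assignments with means $\mu_v\in[0,1/2]\cup\{1\}$, and let $p_a$ be $c$ times the probability that $a$ is violated. Assume that every clause with $p_a>0$ contains at least $k/2$ variables with $\mu_v=0$, and that $\sum_{a\ni v}p_a\le k^{-1/3}$ for all $v$. Then
$$\Delta_\Phi(\beta)\le\sum_vI(\mu_v)+(1+O(k^{-1/5}))\sum_ap_a+O(k^{-5}n).$$
\end{proposition}

We define the examples in a generality that also covers Theorem~\ref{ThmHard}. Let $H$ be an $r$-uniform hypergraph, $r\in\{1,3\}$, with $h$ edges and no isolated vertices. Let $1\le j\le k/6$ and let $M$ be a multiple of $2d(k-2)$. The block ensemble $\PHI(H,j,M)$ has the following blocks and classes.
\begin{itemize}
\item For each edge $e$ there is a block $V_e$ of $M(k-rj)/d$ variables. All their clones form one class.
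\item For each vertex $t$ there are a block $V_t'$ of $2Mj\deg(t)/d$ \emph{levers} and a block $V_t''$ of $|V_t'|/(k-2)$ \emph{guards}. In each of these blocks the positive clones form one class and the negative clones another.
\end{itemize}
The clauses are of two kinds.
\begin{itemize}
\item For each edge $e$ there are $M$ \emph{main clauses}. Each has $j$ positive literals from $V_t'$ for every $t\in e$, and $k-rj$ literals from $V_e$.
\item For each vertex $t$ there are $Mj\deg(t)/(k-2)$ \emph{sink clauses}. Each has one positive and one negative literal from $V_t''$, and $k-2$ negative literals from $V_t'$.
\end{itemize}
Every class has as many slots as clones, so the formula is regular. A \emph{switching} exchanges the clones in two slots of the same class. Switchings preserve the support of the ensemble, and for finite $\beta$ each one changes $\ln Z$ by at most $2\beta$.

\begin{lemma}\label{LemGirth}
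Fix $k,d,j,g$ and let $M\to\infty$ with $M\ge h^2$. W.h.p.\ $\PHI(H,j,M)$ can be turned into a formula of girth at least $g$ by $o(M)$ switchings, which can be found in polynomial time.
\end{lemma}

For $\gamma>\gs$ we use the parameters
\begin{equation}\label{eqParam}
\lambda=\ln(\gamma/\gs),\qquad b=\gs/2,\qquad j=\lceil\lambda/b\rceil,\qquad U=c2^{-k}M=\gamma M/d.
\end{equation}
Then $j=O(\sqrt k\ln k)$ and $(1+\lambda)e^{-\lambda}=G(\gamma)/\gamma$. Since $hM\le m\le2hM$, we also have
\begin{equation}\label{eqU}
hU\le\gamma n/k\le2hU.
\end{equation}
Say that a vertex set \emph{hits} an edge of $H$ if it contains exactly one of its vertices. The next two propositions are proved in Sections \ref{SecExamples} and \ref{SecNo}.

\begin{proposition}\label{PropYes}
Let $\gamma>\gs$, and assume that $r=1$ or $\gamma\le k^{-1/3}$. If some vertex set hits all edges of $H$, then every linear formula $\Phi$ in the support of $\PHI(H,j,M)$ satisfies $\Delta_\Phi(\beta)\le(1+O(k^{-1/5}))(1+\lambda)e^{-\lambda}hU$.
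\end{proposition}

\begin{proposition}\label{PropNo}
For all $\alpha>0$ and $\eps\in(0,1/2)$ there are $\delta'>0$ and $k_1$ such that the following holds if $k\ge k_1$ and $(1+\eps)\gs\le\gamma\le\gs/\eps$. Let $r=3$, suppose that no vertex set hits more than $(1-\alpha)h$ edges, and let $M\to\infty$ with $M\ge h^2$. Then w.h.p.\ every formula $\Phi$ obtained from $\PHI(H,j,M)$ by $o(M)$ switchings satisfies $\Delta_\Phi(\beta)\ge((1+\lambda)e^{-\lambda}+\delta')hU$.
\end{proposition}

\subsection{No other design does better}
For the converse we let each variable pay the clauses in which it occurs. A literal that is false with probability $(1+u)/2$ pays a price $f(u)$. The price reflects the factor $1+u$ by which the literal changes the probability that the clause is violated. But it is capped, because no clause can be more than satisfied. The next lemma shows that below $\gs$ the entropy loss of a variable, plus a fixed allowance, covers the payments for both of its signs.

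\begin{lemma}\label{LemPrice}
Let $0<\kappa\le(1-k^{-1/4})\gs$ and $1\le L\le2\ln k$. Define
$$\tau=\frac{\kappa}{4(1-\kappa)},\qquad T=L+k\tau,\qquad f(u)=\min\bigl\{T,\max\{0,\tau-\ln(1+u)\}\bigr\}.$$
Then $\frac\kappa2(f(u)+f(-u))\le I(u)+\kappa\tau$ for all $u\in[-1,1]$.
\end{lemma}
\begin{proof}
We may assume $u\ge0$. For $u\le1-1/k$ we show that $f(u)+f(-u)\le2\tau+u^2/\kappa$, which suffices.

Suppose that $u\le1/2$. If $f(u)>0$, then $f(u)+f(-u)\le2\tau-\ln(1-u^2)\le2\tau+2u^2$. If $f(u)=0$, then $f(-u)\le\tau+u+u^2\le2\tau+u^2/\kappa$, because the maximum of $u+u^2-u^2/\kappa$ is $\tau$.

For $u>1/2$ we have $f(u)=0$. If $u\le1-1/k$, then $f(-u)\le\tau+\ln k\le\tau+1/(4\kappa)$, as required. Finally, if $u>1-1/k$, then
$$\frac\kappa2f(-u)\le\frac{\kappa L}2+\frac{k\kappa^2}{8(1-\kappa)}\le(1-k^{-1/4})^2\ln2+O(k^{-1/2}\ln k)\le I(u).\qedhere$$
\end{proof}

In Section~\ref{SecReveal} we apply these prices to the conditional marginals of the Gibbs measure and obtain the following.

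\begin{proposition}\label{PropLower}
Let $\kappa=\min\{\gamma,(1-k^{-1/4})\gs\}$. Every linear regular formula satisfies
$$\Delta_\Phi(\beta)\ge(1-O(k^{-1/16}))\,\kappa\,(1+\ln(\gamma/\kappa))\,n/k.$$
\end{proposition}

\subsection{Proofs of the main results}
Let $H_1$ be the hypergraph with one vertex and one edge.

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Part (i) follows from Proposition~\ref{PropLower}, since $\kappa(1+\ln(\gamma/\kappa))\ge(1-k^{-1/4})G(\gamma)$.

For $\gamma\ge k^{-2}$, part (ii) is Proposition~\ref{PropTilt} with all $\mu_v=0$. For $\gamma<k^{-2}$, give each clause a coin with success probability $c$, and apply Lemma~\ref{LemLLL} with $\xi=2\gamma$ to the events that a clause is violated and its coin succeeds. This gives $\Delta_\Phi\le(1+O(1/k))\gamma n/k$.

For (iii) assume $g\ge6$ and apply Lemma~\ref{LemGirth} to $\PHI(H_1,j,M)$. If $\gamma\le\gs$, take $j=1$ and use (ii). Otherwise take $j$ from \eqref{eqParam}. Then Proposition~\ref{PropYes} and \eqref{eqU} give
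\begin{equation}\label{eqExample}
\Delta_\Phi(\beta)\le(1+O(k^{-1/5}))G(\gamma)n/k.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmBlock}]
The first assertion is proved in Sections \ref{SecFirst} and \ref{SecSecond}. If $\gamma\ge(1+\eps_k)\gs$, then $G(\gamma)\le(1-\eps_k^2/3)\gamma$. As $\eps_k^2=k^{-1/10}$, comparing \eqref{eqExample} with \eqref{eqFapprox} shows that the formulas just constructed satisfy $n^{-1}\ln Z\ge\cF+\Omega(1)$. W.h.p.\ they differ from $\PHI(H_1,j,M)$ by $o(n)$ switchings, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorPT}]
Use $\PHI(H_1,j,M)$ with $j$ chosen for $\beta_2$. By Theorem~\ref{ThmBlock}, Lemma~\ref{LemGirth} and a diagonal argument, there is a sequence of formulas of diverging girth along which $n^{-1}\ln Z(\beta)\to\cF(k,d,\beta)$ for all rational $\beta\le\beta_1$, while $\liminf n^{-1}\ln Z(\beta_2)>\cF(k,d,\beta_2)$. The functions $n^{-1}\ln Z(\cdot)$ are $(d/k)$-Lipschitz, so a subsequence converges everywhere. By the implicit function theorem $\cF(k,d,\cdot)$ is analytic on $(0,\infty)$. If the limit were analytic at every point of $[\beta_1,\beta_2]$, it would therefore agree with $\cF$ at $\beta_2$.
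\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmHard}]
There is $\alpha>0$ such that it is NP-hard to distinguish $3$-uniform hypergraphs in which some set hits all edges from those in which no set hits more than a $1-\alpha$ fraction. This follows from the PCP theorem \cite{ALMSS} and Schaefer's reduction \cite{Sch}, which replaces each $3$-SAT clause by a bounded number of positive one-in-three constraints.

Given such an $H$, let $M$ be the least multiple of $2d(k-2)$ with $M\ge h^2$. Sample $\PHI(H,j,M)$ and raise its girth to at least $\max\{g,6\}$ by Lemma~\ref{LemGirth}. For large $k$, the bounds on $\Delta_\Phi/(hU)$ from Propositions \ref{PropYes} and \ref{PropNo} differ by a factor of at least $1+\delta'/2$. Hence an approximation within a factor $1+\delta$ with $(1+\delta)^2<1+\delta'/2$ distinguishes the two cases with probability tending to one as $h\to\infty$.
\end{proof}

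\section{Revealing the variables}\label{SecReveal}
\noindent\emph{This section contains the proof of Proposition~\ref{PropLower}.}\smallskip

If $\gamma\le k^{-2}$, then Lemma~\ref{LemSuen} with $z_a=c2^{-k}$ gives $\Delta_\Phi\ge\gamma n/k-9\gamma^2n$, and we are done. So assume that $\gamma>k^{-2}$, whence $\kappa>k^{-2}$. We may also assume that $Z_\Phi>0$. Let $L=1+\ln(\gamma/\kappa)$. Since $\gamma\le k$ we have $L\le2\ln k$, so we can take $\tau,T,f$ from Lemma~\ref{LemPrice}. Note that $T\le k$ and $\tau\le\kappa=O(\ell^{-8})$. With $N=\kappa n/k$, our goal is
\begin{equation}\label{eqGoal}
\Delta_\Phi(\beta)\ge(1-O(1/\ell))NL.
\end{equation}

\subsection{The process}
Given a set $W$ of variables, call a clause \emph{typical} if it has between $\ell/2$ and $2\ell$ variables in $W$. We fix $W$ such that $|W|\le3\ell n/k$ and such that all but $6e^{-\ell/8}m$ clauses are typical. By the Chernoff bound and Markov's inequality, a random set of density $\ell/k$ has both properties with positive probability.

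Draw $\sigma$ from the Gibbs measure $e^{-\beta E_\Phi(\sigma)}/Z_\Phi(\beta)$. We reveal its values in two phases. In the first phase we go through the variables outside $W$ in a fixed order and reveal all of them. The outcome determines a set $B\subseteq W$, defined below. In the second phase we go through $W$ in a fixed order and reveal only the variables in $B$. For a variable $v$ that gets revealed, let $\mu_v$ be the conditional mean of $\sigma_v$ given the values revealed before it. Let $S_1,S_2$ be the sums of $I(\mu_v)$ over the variables revealed in the two phases.

For a partial assignment $\rho$ let $\Delta(\rho)$ be minus the logarithm of the average of $e^{-\beta E_\Phi}$ over all extensions of $\rho$. If $v$ is revealed right after $\rho$, then $1+\mu_v\sigma_v=\exp(\Delta(\rho)-\Delta(\rho,\sigma_v))$. The conditional mean of $\ln(1+\mu_v\sigma_v)$ is $I(\mu_v)$. Writing $\rho_{\rm end}$ for the final partial assignment, we thus obtain the chain rule
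\begin{equation}\label{eqChain}
\Delta_\Phi(\beta)=\Erw[S_1+S_2+\Delta(\rho_{\rm end})].
\end{equation}

Each clause $a$ carries a \emph{weight} $y_a$ and a \emph{balance} $R_a$. Its \emph{debt} is $D_a=y_aR_a$. Initially $y_a=\kappa/d$ for all $a$, while $R_a=T$ if $a$ is typical and $R_a=0$ otherwise. Put
$$Y_v^\pm=\sum_{a\ni v:\,J_{av}=\pm1}y_a,\qquad Y_v=Y_v^++Y_v^-.$$
Weights and balances change according to two rules.
\begin{description}
\item[R1] When $v$ is revealed, do the following for each $a\ni v$, with $u=J_{av}\mu_v$. Replace $R_a$ by $\max\{0,R_a-f(u)\}$. If the new balance is positive, multiply $y_a$ by $(1+J_{av}\sigma_v)/(1+u)$.
\item[R2] Between the phases let $B=\{v\in W:\sum_{a\ni v}D_a>\ell^3Y_v\}$. For each clause $a$ that meets $B$, replace $R_a$ by $\max\{0,R_a-\ell\}$.
\end{description}
If the new balance in {\bf R1} is positive, then $f(u)<T$. Hence $u>-1$ and
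\begin{equation}\label{eqUncapped}
f(u)\ge\tau-\ln(1+u).
\end{equation}
The new balance does not depend on $\sigma_v$, and the multiplier has conditional mean one. Therefore each $y_a$ is a non-negative martingale and each $D_a$ is a non-negative supermartingale.

\subsection{The weights stay regular}
Let $k_a$ be the current number of unrevealed variables of $a$. Let $w_a=\ell$ once {\bf R2} has been applied to $a$, and $w_a=0$ otherwise.

\begin{lemma}\label{LemInv}
Whenever $D_a>0$, all revealed literals of $a$ are false and
\begin{equation}\label{eqInv}
R_a+w_a\le1+\tau k_a+\ln\bigl(c2^{-k_a}/y_a\bigr).
\end{equation}
Moreover, $y_a\le y_{\max}:=e^{1-\ell/4}$ at all times.
\end{lemma}
\begin{proof}
A debt that has dropped to zero remains zero, and revealing a true literal makes it zero. Initially \eqref{eqInv} holds with equality for typical clauses, as $c2^{-k}/y_a=\gamma/\kappa$. If {\bf R1} leaves a positive debt, then the right hand side changes by $\ln(1+u)-\tau$ and the left hand side by $-f(u)$. So \eqref{eqInv} is preserved due to \eqref{eqUncapped}. If {\bf R2} leaves a positive debt, then neither side changes.

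Initially $y_a\le2^{-k}$. If $y_a$ is changed to a non-zero value, then $D_a>0$ afterwards, and \eqref{eqInv} gives $y_a\le\exp(1-w_a-k_a/2)$. In the first phase $k_a\ge\ell/2$ because $a$ is typical. In the second phase $w_a=\ell$ because $a$ meets $B$.
\end{proof}

\begin{lemma}\label{LemOrth}
At any fixed step before the turn of $v$ we have $\Erw[Y_v^\pm]=\kappa/2$, $\operatorname{Var}(Y_v^\pm)\le y_{\max}$ and $\Erw[Y_v^2]\le2\kappa^2$.
\end{lemma}
\begin{proof}
The means are preserved, and initially $Y_v^\pm=\kappa/2$ by regularity. Let $a\neq a'$ contain $v$. By linearity they share no other variable. So before the turn of $v$ each step changes at most one of $y_a,y_{a'}$, and their product is a martingale. Hence the weights at $v$ are uncorrelated. Finally, $\sum_{a\ni v}\Erw[y_a^2]\le\kappa y_{\max}$ and $y_{\max}\le\kappa\le1$.
\end{proof}

\subsection{Collecting the debt}
Let $D^{(1)}$ be the total debt at the end of the first phase, before {\bf R2}. Let $D^{(2)}$ be the total debt at the end of the second phase.

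\begin{lemma}\label{LemPhases}
We have
\begin{align}
\Erw[S_1+D^{(1)}]&\ge NL-O(N/\ell),\label{eqPhase1}\\
\Erw[S_2+D^{(2)}]&\ge(1-2/\ell)\,\Erw[D^{(1)}]-O(N/\ell).\label{eqPhase2}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{LemPrice}, the conditional expectation of the decrease of the total debt when $v$ is revealed is at most
$$Y_v^+f(\mu_v)+Y_v^-f(-\mu_v)\le I(\mu_v)+\kappa\tau+T|Y_v^+-\kappa/2|+T|Y_v^--\kappa/2|.$$
By Lemma~\ref{LemOrth}, the expectations of the last two terms, summed over all $v$, amount to at most $2kn\sqrt{y_{\max}}\le2k^4N\sqrt{y_{\max}}=O(N/\ell)$.

The initial debt is at least $(1-6e^{-\ell/8})NT=NL+\kappa\tau n-O(N/\ell)$. This proves \eqref{eqPhase1}.

A clause with positive debt has at most $2\ell$ variables in $W$. So {\bf R2} lowers the total debt by at most
$$\ell\sum_{v\in B}Y_v\le\ell^{-2}\sum_{v\in W}\sum_{a\ni v}D_a\le2D^{(1)}/\ell.$$
Since $\kappa\tau|W|\le3\ell\tau N=O(N/\ell)$, we obtain \eqref{eqPhase2}.
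\end{proof}

The purpose of the second phase was to get rid of the variables at which much debt is concentrated. What is left can be collected by Suen's inequality.

\begin{lemma}\label{LemEnd}
We have $\Erw[\Delta(\rho_{\rm end})]\ge e^{-2\ell\tau}\,\Erw[D^{(2)}]-O(N/\ell)$.
\end{lemma}
\begin{proof}
Consider a clause whose final debt is positive. Its revealed literals are false and $k_a\le2\ell$. As $R_a\le e^{R_a-1}$, \eqref{eqInv} shows that $z_a=e^{-2\ell\tau}D_a$ satisfies $z_a\le c2^{-k_a}$. Deleting all other clauses can only lower $\Delta(\rho_{\rm end})$. Thus Lemma~\ref{LemSuen} yields
$$\Delta(\rho_{\rm end})\ge e^{-2\ell\tau}D^{(2)}-9\sum_{v\in W\setminus B}\ \sum_{a\ni v}\ \sum_{a'\ni v,\,a'\ne a}D_aD_{a'}.$$
Condition on the first phase and let $v\in W\setminus B$. Since $v$ is never revealed, linearity implies that each product $D_aD_{a'}$ in the inner sums is a supermartingale during the second phase. By the definition of $B$, the conditional expectation of the inner double sum is therefore at most $\ell^6Y_v^2$, with $Y_v$ evaluated at the end of the first phase. By Lemma~\ref{LemOrth}, the expectation of the subtracted term is at most $18\ell^6\kappa^2|W|\le54\ell^7\kappa N=O(N/\ell)$.
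\end{proof}

Since $S_1,S_2\ge0$ and $\ell\tau=O(1/\ell)$, the chain rule \eqref{eqChain}, Lemma~\ref{LemEnd} and \eqref{eqPhase2} give
$$\Delta_\Phi(\beta)\ge\Erw[S_1]+e^{-2\ell\tau}\Erw[S_2+D^{(2)}]-O(N/\ell)\ge(1-O(1/\ell))\,\Erw[S_1+D^{(1)}]-O(N/\ell).$$
Now \eqref{eqGoal} follows from \eqref{eqPhase1}. This proves Proposition~\ref{PropLower}.

\section{Two rounds of the Local Lemma}\label{SecLLL}
\noindent\emph{This section contains the proof of Proposition~\ref{PropTilt}. We write $\eta=k^{-1/3}$.}\smallskip

We sample from the product measure in two rounds. In the first round each variable with $\mu_v=0$ is \emph{postponed} with probability $\ell/k$, and every variable that is not postponed receives its value. In addition, each clause tosses a coin with success probability $c$. All these choices are independent, and we regard them as one random variable per variable and one per clause. In the second round the postponed variables receive uniform values.

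Call a clause \emph{open} if its coin succeeds and all its literals that were assigned in the first round are false. Let $s_a$ be the number of postponed variables of $a$. Given the set of postponed variables, $a$ is open with probability $2^{s_a}p_a$. Hence
$$Q=\sum_{a\text{ open}}2^{-s_a}\qquad\text{satisfies}\qquad\Erw[Q]=\sum_ap_a.$$

\subsection{The first round}
We exclude two kinds of events.
\begin{description}
\item[B1] For a clause $a$: $a$ is open and $s_a\notin[\ell/10,5\ell]$.
\item[B2] For a variable $v$, an integer $s\in[\ell/10,5\ell]$ and a set of $t_s=\lceil10\eta2^s\rceil$ clauses containing $v$: $v$ is postponed, and all these clauses are open with $s_a=s$.
\end{description}
We verify the assumption of Lemma~\ref{LemLLL} with $\xi=k^{-5}$.

If $p_a>0$, then $s_a$ is binomial with mean between $\ell/2$ and $\ell$. So the event {\bf B1} has probability at most
$$p_a\bigl(4^{\ell/10}\Erw[2^{-s_a}]+2^{-5\ell}\Erw[4^{s_a}]\bigr)\le p_a\bigl(4^{\ell/10}e^{-\ell/4}+2^{-5\ell}e^{3\ell}\bigr)\le2p_ae^{-\ell/10}.$$
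It depends on $k+1$ random variables, and $e^{2\xi(k+1)}\le2$.

Given that $v$ is postponed, the clauses containing $v$ behave independently by linearity. Each is open with $s_a=s$ with probability at most $2^sp_a$. Hence for fixed $v,s$ the probabilities of the events {\bf B2} sum to at most $(\eta2^s)^{t_s}/t_s!\le(e/10)^{t_s}$. Each of them depends on at most $t_s(k+1)$ random variables, so their $x_A$ sum to at most $(e/5)^{t_s}$. Moreover, $t_s\ge k^2$, and any one random variable is involved in events {\bf B2} for at most $dk$ choices of $v$.

In total, the $x_A$ of the events that involve a given random variable sum to at most
$$4\eta e^{-\ell/10}+5\ell dk(e/5)^{k^2}\le\xi.$$
Let $\cG$ be the event that none of {\bf B1}, {\bf B2} occurs, and let $\Lambda=\sum_v\ln(1+\mu_v\sigma_v)$. Then $\Lambda$ is determined by the first round, and each of its summands lies in $[-\ln2,\ln2]$. Every bad event involves a variable of the formula, so $\sum_Ax_A\le\xi n$. Applying Lemma~\ref{LemLLL} to the summands of $Q$ and to the summands of $\Lambda$ shifted by $\ln 2$, we get
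\begin{equation}\label{eqGood}
\pr[\cG]\ge e^{-2\xi n},\qquad\Erw[Q\mid\cG]\le(1+O(k\xi))\sum_ap_a,\qquad\Erw[\Lambda\mid\cG]\le\sum_vI(\mu_v)+O(\xi n).
\end{equation}

\subsection{The second round}
Suppose that $\cG$ occurs. Then the open clauses have between $\ell/10$ and $5\ell$ postponed variables, and every postponed variable $v$ satisfies
$$\sum_{a\ni v\text{ open}}2^{-s_a}\le\sum_s(t_s-1)2^{-s}\le50\ell\eta.$$
As $\ell^2\eta\le k^{-1/5}$, Lemma~\ref{LemLLL} applies with $100\ell\eta$ in place of $\xi$. It shows that the second round satisfies all open clauses with probability at least $\exp(-(1+O(k^{-1/5}))Q)$.

Now $2^{-n}Z_\Phi(\beta)$ is the probability that a uniform assignment satisfies all clauses whose coins succeed. The product measure has density $e^\Lambda$ with respect to the uniform one. Therefore
$$2^{-n}Z_\Phi(\beta)\ge\pr[\cG]\;\Erw\bigl[\exp\bigl(-\Lambda-(1+O(k^{-1/5}))Q\bigr)\bigm|\cG\bigr].$$
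Proposition~\ref{PropTilt} follows from Jensen's inequality and \eqref{eqGood}.

\section{Properties of the designed formulas}\label{SecExamples}
\noindent\emph{We use the notation of Section~\ref{SecDesign}.}

\subsection{Proof of Lemma~\ref{LemGirth}}
Call a cycle short if its length is less than $g$. Every class has $\Omega(M)$ clones and the degrees are bounded. Exposing the neighbourhood of an edge of the incidence graph step by step, we see that the edge lies on a short cycle with probability $O(1/M)$. The expected number of such edges is thus $O(h)=O(\sqrt M)$, and w.h.p.\ there are $o(M)$ of them.

As long as some edge lies on a short cycle, choose an edge of the same class that has distance at least $g$ from it and lies on no short cycle. This is possible because only $o(M)$ edges are excluded. Switch the two edges. A short cycle through a new edge would give either a short path between the two old edges or a short cycle through the second one. So no short cycle is created, and the number of edges on short cycles decreases. \qed

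\subsection{Proof of Proposition~\ref{PropYes}}
Let $A$ hit all edges, so that $\sum_{t\in A}\deg(t)=h$. For $t\in A$ let $\mu_v=b$ on $V_t'$ and $\mu_v=1$ on $V_t''$. Let $\mu_v=0$ for all other variables.

A main clause has $p_a=c2^{-k}(1-b)^j\le c2^{-k}e^{-\lambda}$. A sink clause of $t$ has $p_a=0$ if $t\in A$ and $p_a=c2^{-k}$ otherwise. The latter case does not occur for $r=1$. Hence $\sum_{a\ni v}p_a$ is at most $\gamma e^{-\lambda}=\gs$ if $r=1$, and at most $\gamma$ if $r=3$. Thus Proposition~\ref{PropTilt} applies.

Since $b^2=2\ln2/k$, $2b/\gamma=e^{-\lambda}$ and $jb\le\lambda+b$, we have
\begin{align*}
\sum_vI(\mu_v)&=\frac{2Mjh}{d}\Bigl(I(b)+\frac{\ln2}{k-2}\Bigr)=(1+O(1/k))\frac{2jb^2}{\gamma}hU\le(1+O(1/k))(\lambda+b)e^{-\lambda}hU,\\
\sum_ap_a&\le\Bigl(e^{-\lambda}+\frac{(r-1)j}{k-2}\Bigr)hU.
\end{align*}
If $r=3$, then $e^\lambda\le k^{1/6}$ and so $j/k=O(k^{-1/3})(1+\lambda)e^{-\lambda}$. Finally, \eqref{eqU} gives $k^{-5}n=O(k^{-3})e^{-\lambda}hU$. Adding these estimates completes the proof. \qed

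\section{Moment computations}\label{SecMoments}
\noindent\emph{Here we prove the first assertion of Theorem~\ref{ThmBlock} as well as Proposition~\ref{PropNo}. Throughout, $\PHI$ is drawn from a block ensemble with $o(n/\ln n)$ blocks, and hence with $o(n/\ln n)$ classes.}

\subsection{Preliminaries}
Fix an assignment. Give a clone the value $1$ if its literal is false and $-1$ otherwise, and let $x_a\in\{\pm1\}^k$ be the values that end up in the slots of $a$. These values can be generated as follows. Draw the value of each slot independently from the empirical distribution of its class, and condition on reproducing all these empirical distributions exactly. The conditioning event has probability at least $(dn+1)^{-4}$ per class, hence $e^{-o(n)}$ in total. The same is true for a pair of assignments. So for upper bounds we may treat the slots as independent, at the price of a factor $e^{o(n)}$.

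A \emph{profile} is a vector $\mu\in[-1,1]^n$ that is constant on blocks. The profile of an assignment records its mean on each block. There are $e^{o(n)}$ such profiles, and a uniform assignment has profile $\mu$ with probability at most $\exp(-\sum_vI(\mu_v))$. Given $\mu$, label the negative clones of $v$ with $\mu_v$ and the positive ones with $-\mu_v$. Let $u_{ai}$ be the average label in the class of the $i$th slot of $a$. For $\psi:\{\pm1\}^k\to[0,\infty)$, extended multilinearly to $[-1,1]^k$, we conclude that
\begin{equation}\label{eqFirst}
\Erw\Bigl[2^{-n}\sum_\sigma\prod_a\psi(x_a)\Bigr]\le e^{o(n)}\max_\mu\ \exp\Bigl(-\sum_vI(\mu_v)\Bigr)\prod_a\psi(u_a).
\end{equation}

\subsection{The first moment}\label{SecFirst}
Let $\beta<\infty$ and $\gamma\le(1-\eps_k)\gs$. Define
\begin{equation}\label{eqPsi}
\psi(x)=\frac1{1-\theta}\Bigl(\prod_{i=1}^k(1+\theta x_i)-\theta\prod_{i=1}^k(1+x_i)\Bigr).
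\end{equation}
By the choice of $\theta$, for $x\in\{\pm1\}^k$ we have $(1-\theta)\psi(x)=(1-c\mathbf 1\{x=(1,\ldots,1)\})\prod_i(1+\theta x_i)$. Under every assignment exactly half of the clones are false. Therefore
\begin{equation}\label{eqGauge}
Z_{\PHI}(\beta)=e^{n\cF(k,d,\beta)}\,2^{-n}\sum_\sigma\prod_a\psi(x_a).
\end{equation}

Take $\tau,T,f$ from Lemma~\ref{LemPrice} with $\kappa=(1-k^{-1/4})\gs$ and $L=1$. For all $u\in[-1,1]^k$,
\begin{equation}\label{eqStatic}
1-\prod_i(1+u_i)\le\sum_i(f(u_i)-\tau).
\end{equation}
Indeed, if some $f(u_i)$ equals $T=1+k\tau$, then the right hand side is at least one. Otherwise it is at least $-\ln\prod_i(1+u_i)$.

Apply \eqref{eqStatic} to the labels of independent uniformly random clones from the classes of the slots of $a$. Take expectations and sum over $a$. Since each class has as many slots as clones, Lemma~\ref{LemPrice} gives
$$\sum_a\Bigl(1-\prod_i(1+u_{ai})\Bigr)\le\frac d2\sum_v\bigl(f(\mu_v)+f(-\mu_v)-2\tau\bigr)\le\frac d\kappa\sum_vI(\mu_v).$$
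Furthermore, $\prod_i(1+\theta u_i)\le1+\theta\sum_iu_i+k\theta^2\sum_iu_i^2$. Regularity gives $\sum_{a,i}u_{ai}=0$, and convexity gives $\sum_{a,i}u_{ai}^2\le d\sum_v\mu_v^2\le2d\sum_vI(\mu_v)$. Hence
$$\sum_a\ln\psi(u_a)\le\sum_a(\psi(u_a)-1)\le\frac{d\theta/\kappa+2kd\theta^2}{1-\theta}\sum_vI(\mu_v)\le\sum_vI(\mu_v),$$
where the last step uses $d\theta=(1+O(k2^{-k}))\gamma\le(1-\eps_k/2)\kappa$. By \eqref{eqFirst} and \eqref{eqGauge} we have $\Erw[Z_{\PHI}(\beta)]\le e^{n\cF+o(n)}$. Thus $n^{-1}\ln Z_{\PHI}(\beta)\le\cF+o(1)$ w.h.p.

\subsection{The second moment}\label{SecSecond}
We keep the assumptions of Section~\ref{SecFirst}. Let $\mathcal S$ be the set of assignments with profile zero, so that $|\mathcal S|=2^ne^{-o(n)}$. Put $X=2^{-n}\sum_{\sigma\in\mathcal S}\prod_a\psi(x_a)$. By \eqref{eqGauge} we have $Z_{\PHI}\ge e^{n\cF}X$. The Fourier coefficients of \eqref{eqPsi} are
$$\hat\psi(K)=\frac{\theta^{|K|}-\theta}{1-\theta}\qquad(K\subseteq[k]).$$
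In particular, $2^{-k}\psi$ is a probability distribution with centred marginals. Let $\pr^*$ be the law of independent $x_a$ with this distribution, and let $\mathcal B$ be the event that the slot values in every class sum to zero. For $\sigma\in\mathcal S$ the slot values of $\PHI$ are uniform on $\mathcal B$, whence $\Erw\prod_a\psi(x_a)\ge\pr^*[\mathcal B]$.

Under $\pr^*$ the sum over a class $C$ has mean zero and variance at most $k|C|$. By Cauchy--Schwarz, the absolute values of these sums add up to $o(n)$ in expectation. So with probability at least $1/2$ we can reach $\mathcal B$ by changing $o(n)$ slots. There are $e^{o(n)}$ ways to choose $o(n)$ slots, and each change alters the probability by a bounded factor because $\psi>0$. Therefore $\pr^*[\mathcal B]\ge e^{-o(n)}$ and $\Erw[X]\ge e^{-o(n)}$.

Now let $\sigma,\sigma'\in\mathcal S$ and let $\rho$ be the profile of the coordinatewise product $\sigma\sigma'$. Let $\rho_{ai}$ be the average of $\rho_v$ over the clones in the class of the $i$th slot of $a$. The pairs of values in this class have empirical distribution $(1+\rho_{ai}xx')/4$. With independent slots the clause $a$ therefore contributes
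$$\sum_{K}\hat\psi(K)^2\prod_{i\in K}\rho_{ai}\le1+(2c2^{-k})^2\sum_{|K|\ge2}\frac1{|K|}\sum_{i\in K}\rho_{ai}^2\le\exp\Bigl(\frac{4c2^{-k}}{k}\sum_i\rho_{ai}^2\Bigr).$$
The product over $a$ is at most $\exp(4\gamma k^{-1}\sum_v\rho_v^2)\le\exp(\sum_vI(\rho_v))$. Summing over $\rho$ gives $\Erw[X^2]\le e^{o(n)}$.

By the Paley--Zygmund inequality, $\ln Z_{\PHI}\ge n\cF-o(n)$ with probability $e^{-o(n)}$. Since a switching changes $\ln Z_{\PHI}$ by at most $2\beta$, Azuma's inequality shows that deviations of order $n$ from the mean are exponentially unlikely. Hence $n^{-1}\ln Z_{\PHI}\ge\cF-o(1)$ w.h.p. This completes the proof of Theorem~\ref{ThmBlock}. \qed

\subsection{Proof of Proposition~\ref{PropNo}}\label{SecNo}
The ensemble has at most $7h$ blocks and $n=\Theta(hM)$, so \eqref{eqFirst} applies. Let $\beta'=\min\{\beta,\ln k\}$ and $c'=1-e^{-\beta'}\ge(1-1/k)c$. We have $\Delta_\Phi(\beta)\ge\Delta_\Phi(\beta')$, and the switchings change the latter by $o(M)$. Apply \eqref{eqFirst} to $\psi(x)=1-c'2^{-k}\prod_i(1+x_i)$. Together with Markov's inequality this shows that w.h.p.
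\begin{equation}\label{eqNo}
\Delta_\Phi(\beta)\ge(1-1/k)\min_\mu\Bigl[\sum_vI(\mu_v)+c2^{-k}\sum_a\prod_i(1+u_{ai})\Bigr]-o(n).
\end{equation}
Let $b_t$ and $q_t$ be the values of $\mu$ on $V_t'$ and $V_t''$. The class of a block $V_e$ contains both signs, so its average label is zero. Hence the bracket in \eqref{eqNo} is at least $U\sum_eP_e$, where
$$P_e=\prod_{t\in e}(1-b_t)^j+\sum_{t\in e}C_t,\qquad
C_t=\frac{2jI(b_t)}\gamma+\frac j{k-2}\Bigl(\frac{2I(q_t)}\gamma+(1-q_t^2)(1+b_t)^{k-2}\Bigr)\ge0.$$
In the remainder, $o_k(1)$ refers to $k\to\infty$, uniformly in $\mu$ and in $\lambda\in[\ln(1+\eps),\ln(1/\eps)]$. Note that $j=O_\eps(\sqrt k)$.

Call $t$ \emph{active} if $b_t>k^{-3/4}$, and in that case write $b_t=\omega_tb$. For an inactive $t$ we have $(1-b_t)^j\ge1-o_k(1)$. For an active $t$, either $|q_t|\ge1-1/k$, or else $(1-q_t^2)(1+b_t)^{k-2}\ge k^{-1}\exp(k^{1/4}/2)$. In both cases the last bracket in $C_t$ is at least $(1-o_k(1))2\ln2/\gamma$. Consequently,
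$$C_t\ge(1-o_k(1))\frac{jb^2}\gamma(\omega_t^2+1)\ge(1-o_k(1))\,\lambda e^{-\lambda}\Bigl(\omega_t+\frac{(\omega_t-1)^2}2\Bigr).$$

If $e$ contains an active $t$ with $\omega_t>k^{1/8}$, then $P_e\ge2$. Otherwise $(1-b_t)^j\ge(1-o_k(1))e^{-\lambda\omega_t}$ for all active $t\in e$. With $\omega$ denoting the sum of their $\omega_t$, we then get
$$P_e\ge(1-o_k(1))\Bigl[e^{-\lambda\omega}+\lambda e^{-\lambda}\omega+\frac{\lambda e^{-\lambda}}2\sum_{t\in e\text{ active}}(\omega_t-1)^2\Bigr].$$
The function $\omega\mapsto e^{-\lambda\omega}+\lambda e^{-\lambda}\omega$ is strictly convex and attains its minimum $(1+\lambda)e^{-\lambda}<1$ at $\omega=1$. So $P_e\ge(1+\lambda)e^{-\lambda}-o_k(1)$ for every edge.

Suppose that the set of active vertices does not hit $e$. Then either $|\omega-1|\ge1/2$, or $e$ has at least two active vertices and one of them has $\omega_t\le3/4$. In both cases $P_e\ge(1+\lambda)e^{-\lambda}+\delta''-o_k(1)$ for some $\delta''=\delta''(\eps)>0$. By assumption this applies to at least $\alpha h$ edges. Hence \eqref{eqNo} yields the assertion with $\delta'=\alpha\delta''/2$. \qed

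\begin{thebibliography}{99}
\bibitem{AP} D.~Achlioptas, Y.~Peres: The threshold for random $k$-SAT is $2^k\log2-O(k)$. J. Amer. Math. Soc. {\bf17} (2004).
\bibitem{ABL} D.~Airey, L.~Bowen, F.~Lynch: A topological dynamical system with two different positive sofic entropies. Trans. Amer. Math. Soc. Ser. B {\bf9} (2022).
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy: Proof verification and the hardness of approximation problems. J. ACM {\bf45} (1998).
\bibitem{BC} V.~Bapst, A.~Coja-Oghlan: The condensation phase transition in the regular $k$-SAT model. arXiv:1507.03512.
\bibitem{Beck} J.~Beck: An algorithmic approach to the Lov\'asz local lemma. I. Random Struct. Algorithms {\bf2} (1991).
\bibitem{CW} A.~Coja-Oghlan, N.~Wormald: The number of satisfying assignments of random regular $k$-SAT formulas. arXiv:1611.03236.
\bibitem{DMS} A.~Dembo, A.~Montanari, N.~Sun: Factor models on locally tree-like graphs. Ann. Probab. {\bf41} (2013).
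\bibitem{EL} P.~Erd\H os, L.~Lov\'asz: Problems and results on $3$-chromatic hypergraphs and some related questions. In: Infinite and Finite Sets, North-Holland (1975).
\bibitem{HSS} B.~Haeupler, B.~Saha, A.~Srinivasan: New constructive aspects of the Lov\'asz local lemma. J. ACM {\bf58} (2011).
\bibitem{HLY} K.~He, Z.~Li, K.~Yang: Condensation and counting in random $k$-SAT. arXiv:2612.43793.
\bibitem{Jan} S.~Janson: New versions of Suen's correlation inequality. Random Struct. Algorithms {\bf13} (1998).
\bibitem{JPPS1} M.~Jenssen, W.~Perkins, A.~Potukuchi, M.~Simkin: Non-existence probabilities and lower tails in the critical regime via Belief Propagation. arXiv:2604.04652.
\bibitem{JPPS2} M.~Jenssen, W.~Perkins, A.~Potukuchi, M.~Simkin: The replica symmetric solution for hypergraph independent sets in the critical regime. arXiv:2610.10433.
\bibitem{KoSh} J.~Kozik, D.~Shabanov: Improved algorithms for colorings of simple hypergraphs and applications. J. Combin. Theory Ser. B {\bf116} (2016).
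\bibitem{KS} G.~Kozma, W.~Samotij: Lower tails via relative entropy. arXiv:2104.04850.
\bibitem{QW} G.~Qiu, J.~Wang: Inapproximability of counting independent sets in linear hypergraphs. arXiv:2212.03072.
\bibitem{Rad} J.~Radhakrishnan: An entropy proof of Bregman's theorem. J. Combin. Theory Ser. A {\bf77} (1997).
\bibitem{Rathi} V.~Rathi, E.~Aurell, L.~Rasmussen, M.~Skoglund: Bounds on threshold of regular random $k$-SAT. Proc. SAT (2010).
\bibitem{Sch} T.~Schaefer: The complexity of satisfiability problems. Proc. 10th STOC (1978).
\bibitem{Von} P.~Vontobel: Counting in graph covers: a combinatorial characterization of the Bethe entropy function. IEEE Trans. Inform. Theory {\bf59} (2013).
\end{thebibliography}

\end{document}
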